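# Deciding Equivalence of Class-Based Schemata over Shared Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when two class-based schemata have the same information capacity, that is, when their finite legal states can be put in bijection without altering the data they share. Schemata are knowledge bases in a description logic that contains ALUNI and has inverse roles, qualified number restrictions, and cyclic assertions. We assume that every role is either shared or declared to be a subrole of a shared role. Private classes are unrestricted.

We prove that the existence of such a bijection is decidable in exponential space, also when a given set of shared roles must be acyclic. If the number restrictions distinguish only between none, one, and several successors, then the bijection, when it exists, can be chosen generic, i.e., independent of object identifiers. Generic equivalence is also decidable in exponential space for arbitrary numbers, provided that inverse roles occur only under ordinary quantifiers. These two cases cover the ALUNI translations of frame systems, of object-oriented schemata, and of Entity-Relationship schemata with cardinalities 0, 1, and ∞. Asking for an injection instead of a bijection makes the problem undecidable. The decision procedures rest on a completeness theorem for the equivalence of acyclic tensor networks.

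## 1. Introduction

The same objects and links can be organized into classes in many ways. One designer specializes an entity where another specializes a relationship, and each introduces classes that the other lacks. Whenever one schema is to replace another, we need to know whether the two can hold the same information. Database theory formalizes this as *information capacity* (Hull & Yap, 1984; Hull, 1986). Two schemata are *absolutely equivalent* if their states correspond one to one. They are *generically equivalent* if the correspondence can be made independent of the identifiers used for objects.

Calvanese, Lenzerini, and Nardi (1999) translated frame systems, Entity-Relationship (ER) schemata, and object-oriented schemata into one description logic, ALUNI. Schemata of different origin can thus be written side by side. Their reasoning services, consistency and subsumption, suffice to compare schemata with the same vocabulary. They do not suffice when each schema has classes of its own, since we must then quantify over the extensions of those classes. Known results on such second-order questions are mostly negative. For example, over unrestricted models it is undecidable whether every model of one terminology expands to a model of another (Lutz, Walther, & Wolter, 2007).

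In this paper we show that equivalence of information capacity, relative to a shared vocabulary, is decidable. Throughout, databases are finite, and each private role must refine a shared role. We obtain the following results.

- Absolute equivalence is in EXPSPACE. This remains true when a set of shared roles is required to be acyclic, as is appropriate for complex values (Theorem 4.4).
- When number restrictions distinguish only between none, one, and several successors, absolute and generic equivalence coincide (Theorem 5.2).
- When numbers are arbitrary but inverse roles occur only under ordinary quantifiers, the two notions differ, and generic equivalence is again in EXPSPACE (Theorem 5.3).
- Whether one schema has *at most* the capacity of another is undecidable (Proposition 4.6).

The number of ways to complete the shared data is the value of a tensor network. Invariant theory tells us when two finite families of tensors agree on all networks. That is not enough here, since an object may have arbitrarily many links, and reading them one at a time leads to networks that must be acyclic. Our main technical result, Theorem 3.6, shows that agreement on acyclic networks is always explained by two operations: a linear change of basis, and the removal of entries that no acyclic network can use.

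Section 2 defines the notions of equivalence, and Section 3 develops the theory of acyclic networks. Sections 4 and 5 treat absolute and generic equivalence. Section 6 discusses earlier work, and Section 7 states what remains open.

## 2. A Framework for Comparing Class-Based Schemata

### 2.1 The Description Language

A *role* $R$ is an atomic role $P$ or its inverse $P^-$. *Concepts* are built by the rule

$$C \longrightarrow A \mid \neg C \mid C_1\sqcap C_2 \mid \exists^{\ge n}R.C,$$

where $A$ is an atomic concept and $n\ge1$ is written in binary. The last concept denotes the objects having at least $n$ $R$-successors in $C$. We use $\sqcup$, $\top$, $\bot$, and $\exists^{=n}$ as the usual abbreviations, and put

$$\forall R.C\equiv\neg\exists^{\ge1}R.\neg C,\qquad \exists^{\le n}R.C\equiv\neg\exists^{\ge n+1}R.C .$$

An *assertion* $C_1\preceq C_2$ requires every instance of $C_1$ to be an instance of $C_2$. Every ALUNI assertion can be written in this form.

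### 2.2 Knowledge Bases over a Shared Vocabulary

Let $\Sigma$ be a finite set of atomic concepts and roles, called *shared*. Let $W$ be a possibly empty set of shared roles. Both are part of the input to our decision problems.

**Definition 2.1** A *database* is a finite interpretation of $\Sigma$ in which the union of the roles in $W$ has no directed cycle. ∎

The choice $W=\emptyset$ gives all finite interpretations. In the object-oriented translation of Calvanese et al. (1999), letting $W$ consist of `member` and the attributes excludes what they call bad cycles.

**Definition 2.2** A *knowledge base over $\Sigma$* consists of a finite set of *private* atomic concepts and roles, a shared role for each private role, called its *anchor*, and a finite set of assertions. A *completion* of a database $D$ interprets the private symbols on the domain of $D$ so that all assertions hold and every private role is contained in its anchor. We write $N_{\mathcal K}(D)$ for the number of completions of $D$ for the knowledge base $\mathcal K$. ∎

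After expanding abbreviations, let

$$Q_j=\exists^{\ge n_j}R_j.C_j\qquad(1\le j\le q)$$

be all the subconcepts of this form in $\mathcal K$. We call $\mathcal K$ *functional* if all $n_j\le2$. We call it *one-way* if $n_j=1$ whenever $R_j$ is an inverse role.

The translations of frame systems and of object-oriented schemata given by Calvanese et al. contain no inverse roles, so they are one-way. The translation of an ER schema is functional if all minimum cardinalities are 0 or 1 and all maximum cardinalities are 1 or ∞.

### 2.3 Equivalence of Knowledge Bases

**Definition 2.3** Knowledge bases $\mathcal K_1,\mathcal K_2$ over $\Sigma$ are *absolutely equivalent* if $N_{\mathcal K_1}(D)=N_{\mathcal K_2}(D)$ for every database $D$. They are *generically equivalent* if there are bijections $\beta_D$, from the completions of $D$ for $\mathcal K_1$ to those for $\mathcal K_2$, such that

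$$\beta_{D'}(f(\mathcal I))=f(\beta_D(\mathcal I))$$

for every isomorphism $f:D\to D'$ and every completion $\mathcal I$ of $D$ for $\mathcal K_1$. ∎

These are Hull's notions taken relative to the shared data.

**Example 2.4** Let $\Sigma=\{\texttt{Dept},\texttt{employs}\}$, with all private roles anchored at `employs`. In $\mathcal K_1$, each department has exactly one `head` and exactly one `treasurer`, who may coincide. In $\mathcal K_2$, each department has one or two successors under `officer`, and only a department with two may belong to the private class `Audited`. Other objects have no private successors.

A department with $n$ employees can be completed in $n^2$ ways for $\mathcal K_1$ and in $n+2\binom n2=n^2$ ways for $\mathcal K_2$. Hence the knowledge bases are absolutely equivalent. They are not generically equivalent. For a single department with two employees, exchanging the employees fixes two completions for $\mathcal K_2$ and none for $\mathcal K_1$. ∎

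**Example 2.5** The counts need not agree object by object. Let $\Sigma=\{P\}$, and let both knowledge bases bound the in-degree and the out-degree of $P$ by 2. The first has an unconstrained private class and a private subrole in which every object has even total degree. The second has an unconstrained private subrole and a private class closed under $P$ and $P^-$.

Suppose a database obeys the degree bound and has $v$ objects, $e$ links, and $c$ connected components. Then the two counts are $2^v\,2^{e-v+c}$ and $2^e\,2^c$, which are equal. ∎

## 3. Acyclic Networks

This section is independent of description logics.

### 3.1 Syntax of Networks

**Definition 3.1** A *signature* has finitely many *sorts*, some of which are declared *ordered*, and finitely many *kinds*. Each kind has a finite list of *ports*. Each port has a sort and is either an input or an output.

A *network* is a finite set of nodes, each of some kind, together with a sort-preserving bijection from their outputs to their inputs. The matched pairs are its *wires*. The network is *acyclic* if its wires of ordered sorts form no directed cycle. ∎

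Wires of the other sorts may form arbitrary cycles.

### 3.2 Semantics of Networks

Fix a set of $d$ colors. An *entry* is a kind together with a color for each of its ports. A coloring of the wires of a network determines an entry at every node, and we say that it *uses* these entries.

**Definition 3.2** A *weighting* $T$ assigns a complex number to each entry. The *value* $Z_T(\mathcal N)$ of a network $\mathcal N$ is the sum, over all colorings of its wires, of the product of the weights at its nodes. Two weightings are *equivalent* if they give the same value to every acyclic network. ∎

A weighting consists of one tensor for each kind. The group $\mathbb G=\prod_s \mathrm{GL}_d(\mathbb C)$, with one factor for each sort $s$, acts on weightings. The matrix $g_s$ is applied to each output of sort $s$, and its inverse transpose to each input of sort $s$. The two cancel along every wire, so $Z_{gT}=Z_T$.

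We use the following classical facts.

**Theorem 3.3**

1. *Every $\mathbb G$-invariant polynomial function of $T$ is a linear combination of the functions $Z_T(\mathcal N)$, where $\mathcal N$ ranges over all networks (Weyl, 1939).*
2. *If all invariant polynomials agree on $T_1$ and $T_2$, then the closures of their orbits contain a common closed orbit (Mumford, Fogarty, & Kirwan, 1994, Chapter 1, §2).*
3. *If a closed orbit $O$ lies in the closure of the orbit of $T$, then there is an algebraic homomorphism $\lambda:\mathbb C^*\to\mathbb G$ with $\lim_{t\to0}\lambda(t)T\in O$ (Birkes, 1971; Kempf, 1978).*

### 3.3 Reasoning on Networks

We first determine which sets of entries can occur together. A *place* is a pair consisting of an ordered sort and a color. An entry *consumes* the places of its ordered inputs and *produces* the places of its ordered outputs, counted with multiplicity. The next lemma adapts the reachability criterion for continuous Petri nets (Fraca & Haddad, 2015; see also Drewes & Leroux, 2015).

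**Lemma 3.4** *A set $X$ of entries is exactly the set used by some coloring of some acyclic network if and only if the following hold.*

1. *The entries of $X$ can be given positive integer multiplicities so that, for every sort and color, there are as many outputs as inputs.*
2. *$X$ can be listed so that each place consumed by an entry is produced by an earlier entry.*
3. *$X$ can be listed so that each place produced by an entry is consumed by a later entry.*

*Proof.* "⇒" Counting nodes gives (1). Order the nodes topologically along the ordered wires. Listing the entries by first occurrence gives (2), and listing them by last occurrence gives (3).

"⇐" Consider only the places occurring in $X$. By (1), each is both produced and consumed. A *stock* assigns a nonnegative integer to each place. To *execute* an entry is to remove from the stock what it consumes, which must be available, and then to add what it produces.

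Let $e_1,\dots,e_r$ be the list in (2). Let $F$ be the sequence in which each $e_i$, in turn, is repeated $K^{r-i}$ times. A place first produced by $e_i$ is consumed only by later entries. Hence, for large $K$, the sequence $F$ can be executed from the empty stock, and it ends with a stock $s$ that is positive on every place. Symmetrically, (3) gives a sequence $B$ that leads from an everywhere positive stock $s'$ to the empty stock.

Scale the multiplicities in (1) until they exceed the numbers of occurrences in $F$ and $B$ together, and let $M$ list the remaining occurrences. The net effect of $M$ is $s'-s$. Let $\ell\ge1$ be at least the total number of inputs in $M$. Then $F^\ell M^\ell B^\ell$ leads from the empty stock to the empty stock. Indeed, after $j$ repetitions of $M$ the stock is $(\ell-j)s+js'$, which is at least $\ell$ on every place.

Create a node for each element of this sequence. Wire each ordered input to an earlier unused output with the same place. By (1), the other ports can be matched by sort and color. The result is the required colored acyclic network. □

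**Definition 3.5** A *pattern* is a function $\pi$ from entries to $\{-,0,+\}$. It is *safe* if no coloring of an acyclic network uses a $+$ entry without also using a $-$ entry. The weighting $T|\pi$ agrees with $T$ on the $0$ entries and vanishes on all others. ∎

We also need a normal form for signatures. To *subdivide* a signature, replace every ordered sort $s$ by two ordered sorts: $s^{\rm out}$ for the existing outputs and $s^{\rm in}$ for the existing inputs. Then add a *step* kind with one input of sort $s^{\rm out}$ and one output of sort $s^{\rm in}$. The original kinds are called *plain*. Extend each weighting by the identity matrix on the step kinds. This inserts one step node into every ordered wire, and changes neither values nor acyclicity.

**Theorem 3.6** *Two weightings $T_1,T_2$ of a subdivided signature are equivalent if and only if there are safe patterns $\pi_1,\pi_2$ and elements $g_1,g_2,g_3\in\mathbb G$ such that*

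$$g_aT_a\text{ vanishes on the }-\text{ entries of }\pi_a\qquad(a=1,2),\tag{1}$$

$$g_3\big((g_1T_1)|\pi_1\big)=(g_2T_2)|\pi_2 .\tag{2}$$

*Proof.* "⇐" By (1) and safety, a coloring of an acyclic network with nonzero weight under $g_aT_a$ uses only $0$ entries. Thus $T_a$ is equivalent to $(g_aT_a)|\pi_a$. By (2), these two weightings are equivalent to each other.

"⇒" We proceed in four steps.

*Unfolding.* For $r\ge1$, define a signature with $r$ levels. It keeps the unordered sorts and has a copy $(s,i)$ of each ordered sort $s$ for each level $i\le r$. Each plain kind has one copy for each level $i$, with all its ordered ports at level $i$. Each step kind has one copy for each pair $i<j$, with its input at level $i$ and its output at level $j$. Let $T_a^r$ give each copy the weights that $T_a$ gives the original.

Along a path of ordered wires, plain and step nodes alternate and the levels increase. Hence every network of this signature is acyclic, and $T_1^r,T_2^r$ agree on all its networks. By Theorem 3.3, each $T_a^r$ tends under a one-parameter subgroup to a point of the same closed orbit.

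Choose $g_a$ so that this subgroup becomes diagonal. It then multiplies an entry $e$ of $g_aT_a^r$ by $t^{w_a(e)}$, where

$$w_a(e)=\sum_{\text{outputs of }e}w_a(\text{sort},\text{color})-\sum_{\text{inputs of }e}w_a(\text{sort},\text{color})\tag{3}$$

for suitable integers $w_a(\text{sort},\text{color})$. Let $\pi_a^r(e)$ be the sign of $w_a(e)$. The limit exists, so (1) holds for the unfolded signature. The limits are $(g_aT_a^r)|\pi_a^r$ and lie in the same orbit, so (2) holds as well for some $g_3$. At this stage the patterns and the matrices depend on the levels.

*Making the patterns uniform.* Label each pair $i<j$ by the restrictions of $\pi_1^r,\pi_2^r$ to the plain kinds at level $i$ and to the step kinds from $i$ to $j$. The number of labels does not depend on $r$. Given $n$, Ramsey's theorem yields, for large $r$, a set of $n+1$ levels all of whose pairs have the same label. Discard the last of them. On the remaining $n$ levels, $\pi_1^r$ and $\pi_2^r$ are copies of patterns $\pi_1,\pi_2$ of the original signature. There are finitely many patterns, so we may fix a pair $\pi_1,\pi_2$ that arises for arbitrarily large $n$.

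*Safety.* Consider a colored acyclic network of the original signature, and take such an $n$ that is at least its number of plain nodes. Assign the $n$ levels to the plain nodes in topological order. This gives a colored network of the unfolded signature. The sum of (3) over its nodes is zero, because each wire contributes once with each sign. If some node has a positive term, then some node has a negative one. Hence $\pi_a$ is safe.

*Making the matrices uniform.* Rename the $n$ levels $1,\dots,n$. Let the vector $x_i$ list the coefficients of those matrices of $g_1,g_2,g_3$ that belong to sorts of level $i$, together with the coefficients of their inverses.

Conditions (1) and (2) split into separate equations for each kind. For any level $i$, the matrices in $x_i$ and the matrices of the unordered sorts satisfy the equations of all plain kinds. The step kinds give equations

$$p(x_i,x_j)=0\qquad(i<j),$$

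where $p$ ranges over a finite set of polynomials that does not depend on $i$, $j$, or $n$. It remains to find one level $j$ with $p(x_j,x_j)=0$ for all these $p$.

Let $\delta$ bound their degrees, and let $\mu(x)$ be the vector of all monomials in $x$ of degree at most $\delta$. Take $n$ greater than the length of this vector. Then some $\mu(x_j)$ is a linear combination of $\mu(x_1),\dots,\mu(x_{j-1})$. Each $p(x,x_j)$ is a linear function of $\mu(x)$ that vanishes at $x_1,\dots,x_{j-1}$, so it also vanishes at $x_j$. The matrices of level $j$ and those of the unordered sorts therefore satisfy (1) and (2) for the original signature. □

**Theorem 3.7** *Equivalence of two rational weightings, given by listing the weights of all entries, is decidable in polynomial space.*

*Proof.* Subdivide the signature and enumerate the pairs of patterns. To test a pattern for safety, enumerate the sets $X$ that contain a $+$ entry and no $-$ entry, and apply Lemma 3.4. Its first condition is a linear program, and the other two can be checked greedily.

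For safe patterns, regard (1) and (2) as polynomial equations in the coefficients of the matrices and of their inverses. Add the equations stating that these are inverses. The system has polynomial size. After separating real and imaginary parts, its solvability is a sentence of the existential theory of the reals, which is decidable in polynomial space (Canny, 1988). Correctness follows from Theorem 3.6. □

## 4. Absolute Equivalence

### 4.1 Indexed Graphs

We extend the counting of completions to structures with parallel and weighted links. The weights will be needed in Section 5.

**Definition 4.1** An *indexed graph* is a finite directed multigraph, possibly with loops. Each vertex is marked with a set of shared concepts, and each edge with a shared role. Each of the two ends of an edge has a positive integer *index*. The edges marked with roles of $W$ form no directed cycle. ∎

A *type* for $\mathcal K$ is a truth assignment to the atomic concepts and to $Q_1,\dots,Q_q$ that satisfies every assertion, read as a propositional implication. A type gives a truth value to every subconcept of $\mathcal K$.

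A *labeling* of an indexed graph gives each vertex a type that agrees with its mark. It gives each edge marked $P$ a set of private roles anchored at $P$, and the edge then *carries* these roles and $P$. We specify when an end *counts for* $Q_j$:

- The source end counts if the edge carries $R_j$ and the type of the target makes $C_j$ true.
- The target end counts if $R_j$ is the inverse of a role carried by the edge and the type of the source makes $C_j$ true.

The labeling is *correct at* a vertex $v$ if, for each $j$, the type of $v$ makes $Q_j$ true exactly when the indices of the ends at $v$ that count for $Q_j$ sum to at least $n_j$. Let $N_{\mathcal K}(\Gamma)$ be the number of labelings of $\Gamma$ that are correct at every vertex.

A database is an indexed graph with all indices 1 in which no two edges have the same mark, source, and target. In a correct labeling of a database, induction on concepts shows that the type of each object records the subconcepts it actually satisfies. Correct labelings thus correspond bijectively to completions, and the two uses of $N_{\mathcal K}$ agree.

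Define the *color* of an edge to be the triple consisting of its source type, its target type, and its set of private roles. Then $N_{\mathcal K}(\Gamma)$ is a sum, over all edge colorings, of a product with one factor for each vertex. The factor at $v$ is the number of types that agree with the mark of $v$ and with the incident colors, and that are correct at $v$.

Calvanese et al. (1999, Lemma 4.7) remove duplicate tuples by exchanging links between copies of a model. Their construction preserves consistency, but it changes the counts. By varying the number of copies we can recover the counts as well.

**Lemma 4.2** *If $\mathcal K_1$ and $\mathcal K_2$ are absolutely equivalent, then $N_{\mathcal K_1}(\Gamma)=N_{\mathcal K_2}(\Gamma)$ for every indexed graph $\Gamma$ with all indices 1.*

*Proof.* Let $e_1,\dots,e_m$ be the edges of $\Gamma$. For a vector $\mathbf r=(r_1,\dots,r_m)$ of positive integers, let $\Gamma_{\mathbf r}$ have the vertices $(v,x)$, where $v$ is a vertex of $\Gamma$ and $x\in\prod_i\mathbb Z/r_i\mathbb Z$. If $e_i$ leads from $u$ to $v$, then for every $x$ put an edge from $(u,x)$ to $(v,x+\varepsilon_i)$, where $\varepsilon_i$ is the $i$th unit vector. Marks are inherited. A cycle of $W$-edges would project to one in $\Gamma$, so there is none.

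If all $r_i\ge2$, the unit vectors are distinct and $\Gamma_{\mathbf r}$ is a database. The two counts therefore agree on it.

Now fix all coordinates of $\mathbf r$ except $r_i$. The graph consists of $r_i$ identical slices, joined cyclically by the copies of $e_i$. For $a=1,2$, let $M_a(c,c')$ be the sum, over the colorings of the internal edges of one slice, of the product of its vertex factors, when the entering edges are colored by $c$ and the leaving edges by $c'$. Then

$$N_{\mathcal K_a}(\Gamma_{\mathbf r})=\operatorname{tr}M_a^{\,r_i}\qquad(r_i\ge1).$$

If these traces agree for all $r_i\ge2$, then $M_1$ and $M_2$ have the same nonzero eigenvalues with multiplicities, since distinct geometric sequences with nonzero ratios are linearly independent. The traces then agree for $r_i=1$ too. Applying this to one coordinate after another gives equality on $\Gamma_{(1,\dots,1)}=\Gamma$. □

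### 4.2 Relationship between Knowledge Bases and Networks

**Proposition 4.3** *Given $\mathcal K_1,\mathcal K_2$ over $\Sigma$ and an integer $t\ge1$ in binary, one can decide in exponential space whether $N_{\mathcal K_1}$ and $N_{\mathcal K_2}$ agree on all indexed graphs in which the two ends of each edge have the same index, at most $t$.*

*Proof.* We represent a vertex by a chain of nodes that reads first its entering edges and then its leaving edges. The signature has two ordered sorts, `before` and `after`. It also has a sort $(P,k)$ for each shared role $P$ and each $k\le t$, which is ordered exactly when $P\in W$. The kinds are the following.

| Kind | Inputs | Outputs |
|---|---|---|
| $\text{start}_\sigma$, for each vertex mark $\sigma$ | none | `before` |
| $\text{enter}_{P,k}$ | `before`, $(P,k)$ | `before` |
| turn | `before` | `after` |
| $\text{leave}_{P,k}$ | `after` | `after`, $(P,k)$ |
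| stop | `after` | none |

In an acyclic network, the `before` and `after` wires form disjoint chains. Each chain consists of a start node, some enter nodes, a turn node, some leave nodes, and a stop node. Contract each chain to a vertex, and read a wire of sort $(P,k)$ as an edge marked $P$ with both indices $k$.

Within a chain, every enter node precedes every leave node. A cycle of $W$-edges would therefore give a cycle of ordered wires, so the result is an indexed graph. Conversely, every indexed graph of the stated form arises in this way from an acyclic network.

We define a weighting $T_{\mathcal K}$ with values 0 and 1. Wires of sort $(P,k)$ carry the edge colors defined above. Chain wires carry pairs $(\theta,z)$, where $\theta$ is a type and $z\in\prod_j\{0,\dots,n_j\}$. The entries of weight 1 are the following.

- A start node outputs $(\theta,0)$, where $\theta$ agrees with $\sigma$.
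- An enter or leave node takes $(\theta,z)$ to $(\theta,z')$, provided that the edge color has type $\theta$ at the end being read. Here $z'_j=\min(z_j+k,n_j)$ if this end counts for $Q_j$, and $z'_j=z_j$ otherwise.
- A turn node preserves its color.
- A stop node accepts $(\theta,z)$ if, for all $j$, $\theta$ makes $Q_j$ true exactly when $z_j=n_j$.

Add colors that occur only in entries of weight 0, so that all sorts have the same number of colors for both knowledge bases. Colorings of weight 1 correspond bijectively to correct labelings. Hence the question is whether $T_{\mathcal K_1}$ and $T_{\mathcal K_2}$ are equivalent. There are exponentially many kinds and colors, and each kind has at most three ports. Theorem 3.7 gives the bound. □

**Theorem 4.4** *Absolute equivalence of knowledge bases over $\Sigma$, with private roles anchored as in Definition 2.2, is in EXPSPACE and is EXPTIME-hard.*

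*Proof.* The upper bound follows from Lemma 4.2 and Proposition 4.3 with $t=1$. For the lower bound, let all symbols be shared and let $W=\emptyset$. Then $\mathcal K$ is equivalent to $\mathcal K\cup\{A\preceq\bot\}$ exactly when $A$ is empty in all finite models of $\mathcal K$. This problem is EXPTIME-hard already for ALUNI (see Calvanese et al., 1999, Section 6.2). □

### 4.3 Extensions and Dominance

Theorem 4.4 also decides certain questions about the mere existence of completions.

**Corollary 4.5** *Let $\mathcal K_1,\mathcal K_2$ be knowledge bases over $\Sigma$, and let $k\ge1$. It is decidable whether every connected database has at most $k$ completions for $\mathcal K_2$. If so, it is decidable whether every database that has a completion for $\mathcal K_1$ has one for $\mathcal K_2$.*

*Proof.* The functions $N_{\mathcal K}$ are multiplicative over connected components. Absolute equivalence is therefore the same as agreement on connected databases. On connected databases these functions include the constants 0 and 1, and we claim that they are effectively closed under products and sums.

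For a product, rename the private symbols apart and take the union. For a sum, add also a private concept $B$ closed under all shared roles and their inverses, so that $B$ is either empty or the whole domain. On $B$, impose the first knowledge base and require the private symbols of the second to be empty. On $\neg B$, do the opposite.

After moving negative terms to the other side, Theorem 4.4 decides any integer polynomial identity among such functions on connected databases. The two questions are the identities

$$\prod_{j=0}^k(N_{\mathcal K_2}-j)=0\qquad\text{and}\qquad N_{\mathcal K_1}\prod_{j=1}^k(N_{\mathcal K_2}-j)=0 .\qquad\square$$

In particular, when new classes and subroles are added to a schema, we can decide whether every old finite state extends in exactly one way. Inequalities between the counts behave differently.

**Proposition 4.6** *It is undecidable whether $N_{\mathcal K_1}(D)\le N_{\mathcal K_2}(D)$ for all databases $D$. This holds for $W=\emptyset$ and functional knowledge bases without private roles.*

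*Proof.* It is undecidable whether a finite automaton $\mathfrak A$ has, on every word, at most as many accepting runs as a finite automaton $\mathfrak B$ (Eilenberg, 1974, Chapter VI). The empty word can be checked separately.

Let $\Sigma$ contain a concept for each letter and a role `next`. For an automaton $\mathfrak A$, let $\mathcal K(\mathfrak A)$ state the following.

- Each object has at most one successor, at most one predecessor, and exactly one letter.
- Each object belongs to exactly one private concept, which names a transition reading its letter.
- Transitions at consecutive objects fit together.
- At an object without predecessor, the transition leaves an initial state. At an object without successor, it enters a final state.

A database violating the first condition has no completion. Any other is a disjoint union of paths and cycles, and the completions of a path are the accepting runs on its word.

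Let $\mathfrak B'$ be the disjoint union of $\mathfrak B$ and a copy of $\mathfrak A$ without initial states. The copy adds no completions on paths. On cycles, it ensures that $\mathcal K(\mathfrak B')$ has at least as many completions as $\mathcal K(\mathfrak A)$. So the inequality holds for these two knowledge bases exactly when it holds for $\mathfrak A$ and $\mathfrak B$ on all nonempty words. □

## 5. Generic Equivalence

### 5.1 Quotients of Databases

Let $G$ be a group of automorphisms of a database $D$. The *quotient* $D/G$ is the following indexed graph. Its vertices are the orbits of objects, with their shared concepts as marks. Its edges marked $P$ are the orbits of pairs in $P$. An end of the edge $e$ at the vertex $v$ has index $|e|/|v|$, which is the number of pairs in $e$ having a given object of $v$ at that end.

The length of the longest $W$-path leaving an object is invariant under $G$ and decreases along $W$-edges. Hence $D/G$ has no cycle of $W$-edges.

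**Lemma 5.1** *$\mathcal K_1$ and $\mathcal K_2$ are generically equivalent if and only if $N_{\mathcal K_1}(D/G)=N_{\mathcal K_2}(D/G)$ for all databases $D$ and all subgroups $G$ of $\operatorname{Aut}(D)$.*

*Proof.* A family as in Definition 2.3 exists exactly when, for each $D$, the two sets of completions are isomorphic as $\operatorname{Aut}(D)$-sets. Indeed, one can choose such an isomorphism for one database in each isomorphism class and transport it to the others.

By Burnside's theorem on marks (Burnside, 1911), two finite sets acted on by a finite group are isomorphic exactly when every subgroup fixes equally many points in both. A completion is fixed by $G$ exactly when its labeling is constant on orbits. Such labelings correspond to the labelings of $D/G$, and the definition of the indices makes this correspondence preserve correctness in both directions. □

### 5.2 Functional Knowledge Bases

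Example 2.4 shows that the total numbers of completions need not determine the numbers of symmetric completions. For functional knowledge bases they do.

**Theorem 5.2** *Two functional knowledge bases over $\Sigma$ are generically equivalent if and only if they are absolutely equivalent. In particular, their generic equivalence is in EXPSPACE.*

*Proof.* "⇒" is immediate.

"⇐" Call an indexed graph *layered* if its vertices and edges have integer heights $h$ with the following property. For every end of an edge $e$ at a vertex $v$ we have $h(e)\ge h(v)$, and the index of the end is 1 if $h(e)=h(v)$ and 2 otherwise.

Since all $n_j\le2$, replacing each index above 2 by 2 changes no count. This turns $D/G$ into a layered graph, with the sizes of the orbits as heights. By Lemma 5.1, it suffices to show that the counts agree on every layered graph $\Gamma$. We use induction on the number of distinct heights. With at most one height, all indices are 1 and Lemma 4.2 applies.

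Otherwise, let $h_0<h_1$ be the two smallest heights. Let $L$ consist of the vertices and edges of height $h_0$, and let $U$ consist of the others. Edges of $L$ have both ends in $L$, whereas edges of $U$ may have ends in either part.

Form $\Gamma_k$ from $L$ and $k$ copies of $U$, each attached to $L$ as $U$ is. Raise $L$ to height $h_1$, and recompute the indices from the heights. Only the indices of ends of $U$-edges at $L$ can change. The graph $\Gamma_k$ projects onto $\Gamma$, so it has no cycle of $W$-edges. It has fewer heights than $\Gamma$, so the two counts agree on $\Gamma_k$ for all $k\ge1$. We show that the numbers $N_{\mathcal K}(\Gamma_k)$ determine $N_{\mathcal K}(\Gamma)$ by a rule that does not depend on $\mathcal K$.

Fix a labeling of $L$. Let $\mathcal U$ be the set of labelings of $U$ that, together with it, are correct at all vertices of $U$. Let $J$ be the set of pairs $(v,j)$ with $v$ a vertex of $L$ and $1\le j\le q$. For $u\in\mathcal U$, define $c(u)\in\mathbb N^J$ by letting $c(u)_{v,j}$ be the sum of the indices, in $\Gamma_1$, of those ends of $U$-edges at $v$ that count for $Q_j$.

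Let $\varphi(x)$ be 1 if the labeling is correct at all vertices of $L$ when the edges outside $L$ contribute $x\in\mathbb N^J$, and 0 otherwise. The function $\varphi$ depends only on the values $\min(x_i,2)$. In $\Gamma$, all ends of $U$-edges at $L$ have index 2. The fixed labeling of $L$ therefore has

$$\sum_{u_1,\dots,u_k\in\mathcal U}\varphi\big(c(u_1)+\dots+c(u_k)\big)\qquad\text{and}\qquad\sum_{u\in\mathcal U}\varphi\big(2c(u)\big)\tag{4}$$

correct extensions to $\Gamma_k$ and to $\Gamma$, respectively.

A function of $\min(y,2)$ is a linear combination of the constant 1 and the indicators of $y=0$ and of $y=1$. Hence $\varphi$ is a linear combination of indicators of conditions $x|_I=b$, where $I\subseteq J$ and $b\in\{0,1\}^I$. We evaluate (4) for one such indicator.

Let $m$ be the number of $u\in\mathcal U$ with $c(u)|_I=0$. Let $a_r$ be the number of $r$-tuples from $\mathcal U$ whose vectors $c(u)|_I$ are all nonzero and sum to $b$. Thus $a_0$ is 1 if $b=0$, and 0 otherwise. For $k>|J|$, the first sum in (4) is

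$$\sum_{r=0}^{|J|}a_r\binom kr m^{k-r}.$$

This is 0 if $m=0$. Otherwise it is $p(k)\,m^k$ for a polynomial $p$ with $p(0)=a_0$. The second sum in (4) is $a_0m$, because the equation $2c(u)|_I=b$ forces both sides to be zero.

Summing over the indicators and over the labelings of $L$, we obtain polynomials $p_m$, almost all zero, such that

$$N_{\mathcal K}(\Gamma_k)=\sum_{m\ge1}p_m(k)\,m^k\ \text{ for all large }k,\qquad N_{\mathcal K}(\Gamma)=\sum_{m\ge1}p_m(0)\,m .$$

The first identity determines the polynomials $p_m$, since the sequences $k^im^k$ have distinct rates of growth. They are therefore the same for $\mathcal K_1$ and $\mathcal K_2$. The second identity gives $N_{\mathcal K_1}(\Gamma)=N_{\mathcal K_2}(\Gamma)$. □

### 5.3 One-Way Knowledge Bases

The knowledge bases of Example 2.4 are one-way, so this case needs its own test.

**Theorem 5.3** *Generic equivalence of one-way knowledge bases over $\Sigma$ is in EXPSPACE.*

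*Proof.* Let $t\ge1$ bound all numbers $n_j$ in the two knowledge bases. We show that they are generically equivalent exactly when their counts agree on the graphs of Proposition 4.3.

Assume that the counts agree on these graphs. In a one-way knowledge base, the index of a target end is irrelevant, and source indices of at least $t$ are interchangeable. So if an edge of $D/G$ has source index $k$, we may give both its ends the index $\min(k,t)$ without changing the counts. Lemma 5.1 then yields generic equivalence.

For the converse, it suffices by Lemma 5.1 to show that each graph $\Gamma$ of Proposition 4.3 is a quotient. Let $k_e$ be the index of the edge $e$, and put

$$\Omega=\prod_e\{0,\dots,k_e\},\qquad G=\prod_e\operatorname{Sym}(\{0,\dots,k_e\}).$$

Let $D$ have an object $(v,x)$, with the mark of $v$, for each vertex $v$ and each $x\in\Omega$. For an edge $e$ from $u$ to $v$ marked $P$, put into $P$ all pairs $((u,x),(v,y))$ such that $x$ and $y$ differ exactly in coordinate $e$. Since $D$ projects onto $\Gamma$, it has no cycle of $W$-edges.

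The group $G$ acts on $D$ by automorphisms and is transitive on $\Omega$. The pairs belonging to $e$ form a single orbit with both indices $k_e$, and different edges give disjoint orbits. Hence the quotient is $\Gamma$. □

Theorems 5.2 and 5.3 make generic equivalence over shared roles decidable for the ALUNI translations of frame systems and object-oriented schemata, and for those of ER schemata with cardinalities 0, 1, and ∞.

## 6. Related Work

### 6.1 Comparing Schemata and Terminologies

Information capacity was studied for hierarchical types by Hull and Yap (1984) and Abiteboul and Hull (1988), and for relational schemata by Hull (1986). Miller, Ioannidis, and Ramakrishnan (1994) proved equivalence undecidable for their schema intension graphs. Groz et al. (2026) study generic capacity for schemata with a single binary relation. These works allow the relations themselves to be restructured. Here the shared roles stay fixed, while the constraints may be arbitrary cyclic assertions with inverse roles and counting.

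In description logics, the corresponding questions concern conservative extensions and inseparability. Their deductive versions are decidable for expressive logics. Their model-theoretic versions, over unrestricted models, are undecidable even for weak ones (Lutz et al., 2007; Konev, Lutz, Walther, & Wolter, 2013). Corollary 4.5 gives a decidable model-theoretic case over finite databases. We know of no earlier decision procedure for equality of the numbers of completions in this logic.

### 6.2 Reasoning about Counting Functions

Equality of multiplicities is decidable for word automata (Schützenberger, 1961), and homomorphism counts determine a finite structure (Lovász, 1967). The changes of basis in Section 3 are the holographic transformations of Valiant (2008). Invariant theory was applied to partition functions by Draisma, Gijswijt, Lovász, Regts, and Schrijver (2012), among others.

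The closest results to ours are those of Acuaviva et al. (2023) and Cai and Young (2025). They characterize the agreement of tensors on *all* networks by the intersection of orbit closures, which is decidable for finite families. The unfolding step of Theorem 3.6 uses this idea.

Agreement on acyclic networks is strictly weaker. Adding an unreachable loop to a word automaton already changes its values on cycles but not on paths. The remaining steps of Theorem 3.6 address this difference, and they are what allows us to treat unbounded degrees and acyclic roles. When all sorts are ordered, Theorem 3.7 decides equivalence for a ranked form of the weighted DAG automata of Chiang, Drewes, Gildea, Lopez, and Satta (2018), with rational weights.

## 7. Conclusions

We have shown that two class-based schemata whose private roles refine shared ones can be compared exactly on finite databases. Absolute equivalence is decidable for the whole logic. Generic equivalence is decidable for functional and for one-way knowledge bases, and for functional ones equal counts already guarantee a translation that is independent of object identifiers.

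Three questions remain open. We have not decided generic equivalence when arbitrary numbers are allowed on both roles and their inverses. Our method does not cover private roles without an anchor, which may link otherwise unrelated objects. Finally, there is a gap between the EXPTIME lower bound and the EXPSPACE upper bound.
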